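# A Short Proof of the Compact Formulation for Distance Claw-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is *distance claw-free* if no node has three mutually nonadjacent nodes at distance one, or three at distance two. Pulleyblank and Shepherd gave a compact extended formulation for the stable set polytope of such a graph. We give a simpler, self-contained proof of their theorem. Its main step shows, by a pigeonhole argument, that the condition at distance two passes from single nodes to all connected sets of nodes. A small change in this step shows that the formulation remains compact when only the condition at distance two is assumed.

**Keywords:** *Stable set polytope, extended formulation, distance claw-free graph, connected set.*

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph with $n$ nodes. A set of nodes is *stable* if no edge joins two of its members. The *stable set polytope* is $P(G)=conv(\{\chi^S : S \text{ is stable}\})$, where $\chi^S$ is the incidence vector of $S$. Maximizing a linear function over $P(G)$ is the *weighted stable set problem*. An *extended formulation* of $P(G)$ is a linear system, possibly with additional variables, whose solution set projects onto $P(G)$. It is *compact* if it has polynomially many variables and constraints.

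A graph is *claw-free* if no node has three mutually nonadjacent neighbours. Faenza, Oriolo and Stauffer [1] give extended formulations for all claw-free graphs. No compact formulation exists for this whole class, since it includes the line graphs and Rothvoss [7] has ruled out such a formulation for the matching polytope.

Pulleyblank and Shepherd [6] proved that a compact formulation does exist for the *distance claw-free* graphs. These are the claw-free graphs in which, in addition, no node has three mutually nonadjacent nodes at distance exactly two. Their construction also solves the weighted stable set problem for these graphs in polynomial time. Oriolo, Pietropaoli and Stauffer [5] use their results in an algorithm for general claw-free graphs. Faster algorithms are known for the subclass of claw-free, net-free graphs; see Nobili and Sassano [4].

The proof in [6], which is the only one we know, rests on a structural fact: the nodes at any fixed distance from a given node contain no stable set of size three. This is proved there by taking a stable triple in the first level that has one, together with three parents and a grandparent. Their adjacencies are then worked out by three separate claw arguments and two applications of the condition at distance two.

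In Section 2 we avoid this analysis by proving a stronger statement, about connected sets, which has an easier induction. We cut the set into two connected parts and note that two nodes of the triple are at distance two from the same part. Claw-freeness is used once, and the condition at distance two is just the base case. The one remaining claw argument, and the device of following a path until it reaches distance two, both occur in [6]. Our contribution is the passage to connected sets and the splitting step.

Sections 3 and 4 complete the proof. The digraph and the linear system are those of [6], and are an instance of the link between dynamic programs and polyhedra studied by Martin, Rardin and Campbell [3]. In place of the dual linear programs and total unimodularity of [6], we use the standard decomposition of a flow into paths (Ford and Fulkerson [2]), which we prove in the form needed. Section 4.2, which is not required for the main theorem, removes the assumption that $G$ is claw-free.

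## 2 Second Neighbourhoods of Connected Sets

For a nonempty set $K\subseteq V$, let $N_i(K)$ be the set of nodes whose distance in $G$ to the nearest node of $K$ is exactly $i$. We write $N_i(v)$ for $N_i(\{v\})$, and $\alpha(X)$ for the largest size of a stable subset of $X$. Thus $G$ is distance claw-free when $\alpha(N_1(v))\le 2$ and $\alpha(N_2(v))\le 2$ for every node $v$. Call $K$ *connected* if it is nonempty and induces a connected subgraph.

**Theorem 2.1** *If $G$ is distance claw-free, then $\alpha(N_2(K))\le 2$ for every connected set $K$.*

**Proof:** Let $K$ be a smallest counterexample, with a stable triple $a,b,c$ in $N_2(K)$. By hypothesis $|K|\ge 2$, so deleting an edge from a spanning tree of $K$ splits $K$ into two connected parts. Each of $a,b,c$ is at distance two from one of the parts. Hence we may assume that $a,b\in N_2(K')$ for the same part $K'$.

Choose a path $k,y,c$ with $k\in K$. Since $G$ is claw-free, $y$ is adjacent to neither $a$ nor $b$. So no node of the connected set $K\cup\{y,c\}$ is equal or adjacent to $a$ or $b$. Follow a path in this set from $K'$ to $c$. The distance in $G$ from $K'$ starts at zero, ends at two or more, and changes by at most one at each step, so it equals two at some node $d$. Then $a,b,d$ is a stable triple in $N_2(K')$, contrary to the choice of $K$. □

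**Corollary 2.2 (Pulleyblank, Shepherd [6])** *If $G$ is distance claw-free, then $\alpha(N_i(z))\le 2$ for all $z\in V$ and $i\ge 0$.*

**Proof:** This is immediate for $i\le 1$. For $i\ge 2$ we have $N_i(z)=N_2(K)$, where $K$ is the connected set of nodes within distance $i-2$ of $z$. □

## 3 Stable Sets as Directed Paths

The polytope $P(G)$ is the Cartesian product of the stable set polytopes of the components of $G$. We therefore describe the construction of [6] for connected $G$. For a disconnected graph it is applied to each component separately.

Fix a node $z$, and let $L_0,\ldots,L_\rho$ be the nonempty *levels* $L_i=N_i(z)$. They partition $V$, and each edge lies within a level or joins two consecutive levels. The acyclic digraph $D$ has a node $v^i_S$ for each $i$ and each stable set $S\subseteq L_i$, including the empty set. It has two further nodes $u^*$ and $v^*$. Its arc set $A$ consists of:

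- $(u^*,v^0_S)$, for each stable $S\subseteq L_0$;
- $(v^i_S,v^{i+1}_T)$, whenever $S\cup T$ is stable;
- $(v^\rho_S,v^*)$, for each stable $S\subseteq L_\rho$.

Give an arc $\beta$ the *label* $\ell(\beta)=S$ if its head is $v^i_S$, and $\ell(\beta)=\emptyset$ if its head is $v^*$. For a directed path $R$, let $\ell(R)$ be the union of the labels of its arcs. These labels come from distinct levels, and two labels from consecutive levels have a stable union. Since no edge of $G$ skips a level,

(1) the labels on any directed path $R$ are pairwise disjoint, and $\ell(R)$ is stable.

Conversely, given a stable set $S$, we may pass through the nodes $v^i_{S\cap L_i}$ in turn. Hence

(2) every stable set of $G$ equals $\ell(R)$ for some directed $(u^*,v^*)$-path $R$.

Now suppose that $G$ is distance claw-free. By Corollary 2.2, the level $L_i$ has at most $1+|L_i|+\binom{|L_i|}{2}\le 2|L_i|^2$ stable subsets. Summing over the levels, we find that

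(3) if $G$ is distance claw-free, then $D$ has at most $2n^2+2$ nodes, and hence $O(n^4)$ arcs.

Given weights on the nodes of $G$, let the length of an arc be the total weight of its label. By (1) and (2), a longest $(u^*,v^*)$-path yields a stable set of maximum weight. Such a path is found in one pass through the arcs, level by level. For distance claw-free graphs we thus recover the algorithm of [6], which takes $O(n^4)$ arithmetic operations.

## 4 The Compact Formulation

### 4.1 The Flow System

Let $G$ be any connected graph. For $\mu\in\mathbf{R}^A$ and a node $u$ of $D$, write $in(u)$ and $out(u)$ for the sums of $\mu$ over the arcs entering and leaving $u$. Written out row by row, system (8) of [6] is

$$
\begin{aligned}
\mu&\ge 0,\\
in(u)&\le out(u) \qquad \text{for each node } u\ne v^* \text{ of } D,\\
in(v^*)&\le 1,\\
x&=\sum_{\beta\in A}\mu_\beta\,\chi^{\ell(\beta)}.
\end{aligned}
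\tag{4}
$$

**Proposition 4.1** *For every connected graph $G$, the projection onto $x$ of the solution set of (4) is $P(G)$.*

**Proof:** If $R$ is a directed $(u^*,v^*)$-path, then by (1) the pair $x=\chi^{\ell(R)}$, $\mu=\chi^R$ solves (4). By (2) and convexity, the projection contains $P(G)$.

Conversely, let $(x,\mu)$ solve (4). If $\mu\neq 0$, take a maximal directed path $R$ of arcs on which $\mu$ is positive. As $D$ is acyclic, its first node has $in=0$ and its last node has $out=0$. The last node also has $in>0$, so it is $v^*$. Subtract $\lambda\chi^R$ from $\mu$, where $\lambda$ is the least value of $\mu$ on $R$. The inequalities of (4) still hold, since $in$ stays zero at the first node, and both $in$ and $out$ fall by $\lambda$ at each interior node. Moreover $in(v^*)$ falls by $\lambda$, and the support of $\mu$ shrinks.

Repeating this step expresses the original $\mu$ as $\sum_j\lambda_j\chi^{R_j}$, with $\lambda_j>0$ and $\sum_j\lambda_j\le 1$. By (1),

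$$x=\sum_j\lambda_j\,\chi^{\ell(R_j)}+\Big(1-\sum_j\lambda_j\Big)\chi^{\emptyset}\in P(G). \qquad \square$$

System (4) has $n+|A|$ variables, and one constraint for each arc of $D$, each node of $D$ and each node of $G$. Proposition 4.1 and (3) therefore give the main theorem, which is Theorem 5.1 of [6].

**Theorem 4.2 (Pulleyblank, Shepherd [6])** *If $G$ is distance claw-free, then system (4), written for each component of $G$, is a compact formulation of $P(G)$. It has $O(n^4)$ variables and constraints, and all its coefficients are $0$ or $\pm1$.*

More generally, if every level of a connected graph satisfies $\alpha(L_i)\le r$ for a fixed $r$, then the same count gives $O(n^r)$ nodes in $D$. So (4) is compact in this case too, as noted in [6].

### 4.2 On Graphs with Claws

The single use of claw-freeness in Theorem 2.1 can be avoided by choosing the pair $a,b$ with more care. This admits graphs such as $K_{3,3}$, which are not claw-free.

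**Theorem 4.3** *Suppose only that $\alpha(N_2(v))\le 2$ for every node $v$ of $G$. Then $\alpha(N_2(K))\le 2$ for every connected set $K$. Moreover system (4), written for each component of $G$, is a formulation of $P(G)$ with $O(n^5)$ variables and constraints.*

**Proof:** We repeat the proof of Theorem 2.1, and need only ensure that $y$ is adjacent to neither $a$ nor $b$. This is automatic if no node of $N_1(K)$ is adjacent to two of $a,b,c$. Otherwise, name the triple so that some $y'\in N_1(K)$ is adjacent to $a$ and $b$. Let $k'\in K$ be a neighbour of $y'$, and take $K'$ to be the part containing $k'$. Then $a,b\in N_2(K')$, as required. If $y$ were adjacent to $a$, then $k',b,c$ would be a stable triple in $N_2(a)$. By symmetry $y$ is not adjacent to $b$ either. This proves the first assertion.

For the second we may assume that $G$ is connected. As in Corollary 2.2, we have $\alpha(L_i)\le2$ for $i\ne 1$. Also $\alpha(L_1)\le 3$, since among four mutually nonadjacent neighbours of $z$, three would be at distance two from the fourth. Thus $D$ has $O(n^3)$ nodes of the form $v^1_S$, no two of them joined by an arc, and $O(n^2)$ other nodes. It therefore has $O(n^5)$ arcs, and Proposition 4.1 completes the proof. □
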